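# Error Feedback Without Contraction: Saturating Quantizers Converge at Every Scale

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The standard theory of error feedback assumes that the compressor is contractive or has bounded error. A quantizer with finitely many outputs has neither property. This paper shows that neither is needed. Error feedback converges on smooth non-convex functions with the unscaled sign, normalization, clipping, the matrix sign, and rounding to any bounded codebook that surrounds the origin. The range of the quantizer may be arbitrarily smaller than both the gradients and their noise. With $M$ workers we recover the textbook bound of uncompressed SGD, including its leading constants, under momentum, random dropping and two-way quantization. We also determine which direction-only quantizers succeed. Under mild regularity, error feedback finds stationary points of all smooth functions if and only if the quantizer is a gradient field. Finally, random sign inversions on the links are tolerated at every rate below $1/2$, whereas a single adversarial link can prevent convergence.

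**INDEX TERMS** Error feedback, saturating quantizers, distributed SGD, network-fault tolerance.

## I. INTRODUCTION

### A. BACKGROUND

Error feedback [2] stores the part of a gradient that was not transmitted and adds it to the next gradient. With a quantizer $Q$ and stochastic gradients $G_t$, it reads

$$p_t=e_t+G_t,\qquad x_{t+1}=x_t-\gamma Q(p_t),\qquad e_{t+1}=p_t-Q(p_t). \tag{1}$$

The usual analysis assumes that $\mathbf E\|Q(p)-p\|^2\le(1-\delta)\|p\|^2$ for one $\delta>0$ and all $p$. This keeps the memory $e_t$ small, so that $x_t$ stays near the virtual iterate $x_t-\gamma e_t$, which moves like SGD. No bounded quantizer satisfies this assumption. The sign, for example, satisfies it only after multiplication by a scale that depends on $p$ and must be transmitted.

Fixed scales nevertheless work in practice. Ström [3] trains speech models with updates of one fixed magnitude. The DROPSIGNSGD algorithm of Phong and Phuong [1] transmits only signs and subtracts a constant multiple of them from the memory. It matches uncompressed training on ImageNet and survives randomly inverted links.

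These observations are not explained by the usual analysis. Lemma 1 of [1] provides a scale and a contraction factor for each individual vector, while the convergence proof needs them uniformly along the trajectory. The difficulty is real. When the gradient exceeds the range of $Q$, the memory can grow to order $1/\gamma$. The virtual iterate is then far from $x_t$, however small the step size is.

### B. OUR CONTRIBUTIONS

We replace contraction by the requirement that $Q(p)$ nearly maximizes $\langle v,p\rangle$ over a convex set of outputs $v$. We call such quantizers *extremal*.

- **Convergence at every scale (Theorem 1).** Recursion (1) converges for every extremal quantizer. The gradients need not be bounded, and the noise may have infinite variance. For clipping and normalization, the complexity is optimal.
- **No loss in the leading terms (Theorem 2).** With $M$ workers we obtain the SGD bound $2\Delta/(\gamma T)+L\gamma\sigma^2/M$, plus a remainder $O(\gamma^2)$. The two leading terms do not depend on the codebook, its scale or the fraction of dropped coordinates. In particular, this proves the $O(1/\sqrt{MT})$ rate for DROPSIGNSGD (Corollary 1).
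- **An exact criterion (Theorem 3).** A regular direction-only quantizer succeeds if and only if it is a gradient field. For a finite codebook, the test is whether $p\mapsto\langle Q(p),p\rangle$ is continuous. The same construction shows that one adversarial link defeats every such quantizer.

The positive results rest on viewing the memory as a momentum. Its kinetic energy is the support function of the codebook, and subtracting $Q(p)$ acts as friction. An overloaded quantizer therefore loses energy at a constant rate.

**TABLE 1.** Comparison with other analyses of error feedback.

| Paper | Quantizers | Main restriction |
|---|---|---|
| [4]–[6], [9] | contractive | unbounded range |
| [7], [8] | bounded error | the error bound is assumed |
| U-Clip [11] | clipping | threshold above the mean gradient |
| DiceSGD [12] | clipping | modified recursion, bounded gradients |
| Clip21 methods [13], [14] | clipping | different recursion, on gradient differences |
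| Phong–Phuong [1] | sign with dropping | needs contraction along the trajectory |
| **This paper** | **all extremal quantizers** | **range must exceed the heterogeneity of the workers** |

### C. RELATED WORKS

Virtual-iterate analyses of error feedback are given in [4], [5], and extended to two-way compression in [6], [7]. Recent tight analyses [9] and sign compression for Muon [10] also work with contractive compressors.

The closest results concern clipping. U-Clip [11] is recursion (1) with a clipping map, analyzed when the threshold exceeds the mean gradient. DiceSGD [12] clips the gradient and the memory separately. Clip21 [13] and its stochastic version with double momentum [14] permit any threshold, but they compress differences between the gradient and a running estimate. They also permit arbitrary heterogeneity, which recursion (1) cannot (see Section II). We know of no earlier convergence theorem for (1) with a saturating quantizer of arbitrary scale.

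For externally given inputs, (1) is sigma-delta modulation [15] or herding [16]. There the memory is bounded when the inputs lie within the range of the quantizer. Here the inputs leave that range, and stability comes from the feedback through the objective.

Energies of the form "objective plus a convex function of the momentum" appear in Hamiltonian descent [17] and in the analysis of Lion [18]. We borrow that idea and Moreau smoothing. Our additions are the shift by the gradient in (4) and the combination with the virtual iterate. Section IV draws on conservative fields [19] and on the construction of hard functions by interpolation along a trajectory [20].

## II. MATHEMATICAL ASSUMPTIONS FOR CONVERGENCE

Norms are Euclidean. We write $\operatorname{avg}_i$, or a bar, for the average over the $M$ workers. The symbol $\mathbf E_t$ denotes expectation given everything before iteration $t$.

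*Assumption 1:* The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(x_0)-\inf f\le\Delta$. In particular, $\|\nabla f(x_0)\|^2\le2L\Delta$.

*Assumption 2 (Extremal Quantizer):* The quantizer may use fresh randomness, and $\|Q(p)\|\le R$. There are $b\ge0$ and a compact convex set $V$, containing the ball of radius $c>0$ about the origin, such that $q(p)=\mathbf E\,Q(p)$ satisfies

$$q(p)\in V,\qquad \langle q(p),p\rangle\ge S(p)-b,\qquad\text{where } S(p)=\max_{v\in V}\langle v,p\rangle .$$

Scaling $p$ shows that $c\|p\|\le S(p)\le R\|p\|$, so $V$ lies in the ball of radius $R$. The following quantizers are extremal.

- An exact maximizer over $V$ has $b=0$. This covers $c\,\mathrm{sign}(p)$, $c\,p/\|p\|$, the matrix sign, and the signs of the largest few coordinates.
- Rounding to a nearest point of a compact codebook has $b=R^2/2$, if the origin is interior to the convex hull $V$ of the codebook. To see this, expand $\|p-Q(p)\|^2\le\|p-v\|^2$. This covers clipping and saturating integer or floating-point formats.
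- Ström's rule sends $c\,\mathrm{sign}(p_j)$ when $|p_j|>c$ and zero otherwise. It has $V=[-c,c]^d$ and $b=dc^2$.
- Keeping each output coordinate with probability $\beta$ replaces $(V,b)$ by $(\beta V,\beta b)$.

The remaining assumptions concern the distributed setting.

*Assumption 3:* Worker $i$ computes $G_{t,i}=\nabla f(x_t)+h_{t,i}+\xi_{t,i}$. The offsets $h_{t,i}$ are determined by the past and satisfy $\bar h_t=0$ and $\|h_{t,i}\|\le c/16$. Given the past, the $\xi_{t,i}$ are independent and centered, with $\mathbf E_t\|\xi_{t,i}\|^2\le\sigma^2$ and $\mathbf E_t\|\xi_{t,i}\|^3\le\sigma_3^3$.

If the workers sample from one distribution, as in [1], the offsets vanish and every $c>0$ is allowed. In general a bound of order $c$ is necessary. Take $f(x)=x^2/2$, clipping to $[-c,c]$, no noise, and offsets $(2c,-c,-c)$. From $x_0=c/2$ the messages are $(c,-c/2,-c/2)$ forever, so their average is zero.

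*Assumption 4:* The server receives a vector $u_t$ with $\|u_t\|\le R$. Given everything up to and including the messages $v_{t,i}$, it has mean $\bar v_t$ and mean squared deviation at most $\nu^2$. The broadcast is reliable. The server map $\tilde Q$ is either the identity, or a possibly randomized map with $\|\tilde Q(p)\|\le R$ and

$$\langle\mathbf E\,\tilde Q(p),p\rangle\ge S(p)+\tilde c\|p\|-b\qquad\text{for some }\tilde c>0 .$$

Reliable links give $u_t=\bar v_t$ and $\nu=0$. The last condition says that the server has a slightly larger range than the workers.

## III. ALGORITHM 1 AND ITS MATHEMATICAL CONVERGENCE

Algorithm 1 is the scheme of [1], [6] with general quantizers and normalized momentum. It reduces to (1) when $M=1$, $\mu=0$, the link is reliable and $\tilde Q$ is the identity.

> **Algorithm 1** Distributed Error Feedback With Saturating Quantizers
>
> **Input:** $x_0$, step size $\gamma$, momentum $0\le\mu<1$
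>
> **Initialize:** $m_{-1,i}=e_{0,i}=\tilde e_0=0$
>
> **for** $t=0,\dots,T-1$ **do**
> - **on each worker** $i$:
>   - $m_{t,i}=\mu m_{t-1,i}+(1-\mu)G_{t,i}$
>   - $p_{t,i}=e_{t,i}+\mu m_{t,i}+(1-\mu)G_{t,i}$
>   - send $v_{t,i}=Q(p_{t,i})$ and set $e_{t+1,i}=p_{t,i}-v_{t,i}$
> - **on the server**, after receiving $u_t$:
>   - broadcast $\tilde v_t=\tilde Q(\tilde e_t+u_t)$ and set $\tilde e_{t+1}=\tilde e_t+u_t-\tilde v_t$
> - **on all machines:** $x_{t+1}=x_t-\gamma\tilde v_t$

We first absorb the momentum and the server memory by a change of variables. Let $k=\mu^2/(1-\mu)$ and $x_{-1}=x_0$, and define

$$y_t=x_t-\gamma\tilde e_t,\qquad g_t=\nabla f(y_t),\qquad z_{t,i}=m_{t-1,i}-\nabla f(x_{t-1}),\qquad \hat e_{t,i}=e_{t,i}+kz_{t,i},$$

$$\delta_t=\nabla f(x_t)-g_t-k\big(\nabla f(x_t)-\nabla f(x_{t-1})\big),\qquad \pi_{t,i}=h_{t,i}+\delta_t+\xi_{t,i}-kz_{t+1,i}.$$

Because $\mu m_{t,i}+(1-\mu)G_{t,i}=G_{t,i}+k(m_{t-1,i}-m_{t,i})$, we have

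$$\begin{aligned}
y_{t+1}&=y_t-\gamma u_t,\qquad\qquad p_{t,i}=\hat e_{t,i}+g_t+\pi_{t,i},\\
\hat e_{t+1,i}&=\hat e_{t,i}+g_t+h_{t,i}+\delta_t+\xi_{t,i}-v_{t,i}.
\end{aligned}\tag{2}$$

Note that $\delta_t$ is determined by the past and that $\|g_{t+1}-g_t\|\le L\gamma R$. For recursion (1), we simply have $y=x$, $\hat e=e$, $h=\delta=0$ and $\pi=\xi$.

Let $\psi(a)=\max_{v\in V}\{\langle v,a\rangle-\frac12\|v\|^2\}$. This function is convex, and its gradient is the projection $\Pi_V$. It satisfies $0\le\psi(a)\le\frac12\|a\|^2$, with equality on the right for $a\in V$. Since $\Pi_V$ is 1-Lipschitz and bounded by $R$,

$$\psi(a+N)\le\psi(a)+\langle\Pi_Va,N\rangle+\min\{\tfrac12\|N\|^2,\,2R\|N\|\}. \tag{3}$$

Fix $\theta\in[\gamma,1/L]$, a parameter used only in the analysis. Put $\lambda=\gamma/\theta$ and $a_{t,i}=\lambda\hat e_{t,i}$. Our energy is

$$W_t=f(y_t)+\theta\operatorname{avg}_i\psi(a_{t,i}-g_t). \tag{4}$$

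Below we often omit $t$ and mark time $t+1$ by a superscript $+$.

*Lemma 1 (Dissipation):* For $a,g\in\mathbb R^d$, let $w=\Pi_V(a-g)$ and $D=\|w\|^2+S(a)-\langle a,w\rangle$. Then, for every $v\in V$,

$$-\langle g,v\rangle+\langle w,g-v\rangle\le-D+\big(S(a)-\langle a,v\rangle\big). \tag{5}$$

Moreover, $D\ge\|w\|^2$ and $D\ge\min\{\|g\|,c/4\}^2$. If $\|w\|<c/2$, then

$$w=a-g\qquad\text{and}\qquad D\ge\|a-g\|^2+\tfrac c2\|a\|. \tag{6}$$

*Proof:* The left side of (5) equals $-\|w\|^2-\langle g+w,v-w\rangle$. The projection inequality $\langle a-g-w,v-w\rangle\le0$ gives $\langle g+w,v-w\rangle\ge\langle a,v-w\rangle$, which proves (5). Since $w\in V$, we have $D\ge\|w\|^2$.

If $\|w\|<c/2$, then $w$ is interior to $V$, so $w=a-g$. Now (6) follows from $S(a)\ge c\|a\|$.

Finally, let $m=\min\{\|g\|,c/4\}$. If $\|w\|\ge c/2$, then $D\ge m^2$. Otherwise (6) gives $D\ge(m-\|a\|)_+^2+2m\|a\|\ge m^2$. ■

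*Lemma 2 (One Step of the Energy):* Let $a_i'=a_i+\lambda g$, and let $w_i,D_i$ be given by Lemma 1 for the pair $(a_i',g)$. Put $n_i=\lambda(\|h_i+\delta+\xi_i\|+2R)$. Then

$$\begin{aligned}
\frac{\mathbf E_tW^+-W}{\gamma}\le\frac{L\gamma R^2}{2}+\operatorname{avg}_i\Big[&-D_i+\langle w_i,h_i+\delta\rangle+\theta LR\|w_i\|\\
&+\lambda\big(b+2R\,\mathbf E_t\|\pi_i\|\big)+\lambda^{-1}\mathbf E_t\min\{\tfrac12n_i^2,2Rn_i\}\Big].
\end{aligned}$$

*Proof:* Let $q_i=\mathbf E_tv_i\in V$. Smoothness gives

$$\mathbf E_tf(y^+)\le f(y)-\gamma\langle g,\bar q\rangle+L\gamma^2R^2/2 .$$

Convexity of $\psi$ gives $\psi(a_i'-g)\le\psi(a_i-g)+\lambda\langle w_i,g\rangle$. By (2),

$$a_i^+-g^+=a_i'-g+N_i,\qquad N_i=\lambda(h_i+\delta+\xi_i-v_i)-(g^+-g).$$

Here $\|N_i\|\le n_i$, because $L\gamma\le\lambda$. Applying (3) at $a_i'-g$ yields

$$\frac{\mathbf E_t\psi(a_i^+-g^+)-\psi(a_i-g)}{\lambda}\le\langle w_i,g-q_i+h_i+\delta\rangle+\theta LR\|w_i\|+\lambda^{-1}\mathbf E_t\min\{\tfrac12n_i^2,2Rn_i\}.$$

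Since $a_i'=\lambda(p_i-\pi_i)$ is determined by the past and $S$ is $R$-Lipschitz, Assumption 2 gives

$$\langle a_i',q_i\rangle=\lambda\,\mathbf E_t\langle p_i-\pi_i,q(p_i)\rangle\ge S(a_i')-\lambda\big(b+2R\,\mathbf E_t\|\pi_i\|\big). \tag{7}$$

Add the bounds for $f$ and $\psi$, then apply (5) with $v=q_i$ and (7). ■

None of the error terms in Lemma 2 involves $\|g\|$ or the size of the workers' memories. This is why overload does no harm.

In what follows, $K$ denotes constants that may change from line to line. They depend only on $L,M,c,\tilde c,R,b,\sigma_3,\mu$ and $\mu\|\nabla f(x_0)\|$, and never on $\gamma$ or $T$.

*Lemma 3 (Perturbation Bound):* Suppose that Assumptions 1–4 hold and $\gamma\le1/L$. There are variables $Z_t\ge1$, determined by the past, such that

$$\|\delta_t\|\le\gamma Z_t,\qquad L\|\tilde e_t\|\le Z_t,\qquad \mathbf E_t\|\pi_{t,i}\|\le Z_t,\qquad \frac1T\sum_{t<T}\mathbf EZ_t^3\le K .$$

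*Proof:* See the end of the paper. ■

***Theorem 1 (Convergence at Every Scale):*** Consider recursion (1) with $e_0=0$ under Assumptions 1 and 2. Suppose that $G_t$ is unbiased and $\mathbf E_t\|G_t-\nabla f(x_t)\|^s\le\sigma^s$ for some $s\in(1,2]$. Then, for all $0<\gamma\le\theta\le1/L$,

$$\frac1T\sum_{t<T}\mathbf E\min\Big\{\|\nabla f(x_t)\|,\frac c4\Big\}^2\le\frac{4\Delta}{\gamma T}+(\theta LR)^2+\frac{2b\gamma}\theta+8R^{2-s}(\sigma+2R)^s\Big(\frac\gamma\theta\Big)^{s-1}.$$

*Proof of Theorem 1:* Put $B=R^{2-s}(\sigma+2R)^s$. We bound the terms of Lemma 2.

- Since $\|w\|^2\le D$, we have $\theta LR\|w\|\le D/2+(\theta LR)^2/2$.
- We have $L\gamma R^2/2+2\lambda R\sigma\le2\lambda R(\sigma+2R)\le2B\lambda^{s-1}$.
- We have $\min\{n^2/2,2Rn\}\le2R^{2-s}n^s$. By Minkowski's inequality, the last term of Lemma 2 is therefore at most $2B\lambda^{s-1}$.

Hence

$$\frac{\mathbf E_tW^+-W}\gamma\le-\frac D2+\frac{(\theta LR)^2}2+b\lambda+4B\lambda^{s-1}.$$

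Sum over $t$ and use $D\ge\min\{\|g\|,c/4\}^2$. The claim follows because $W_T\ge\inf f$ and $W_0\le f(x_0)+\theta\|g_0\|^2/2\le\inf f+2\Delta$. ■

For any fixed extremal quantizer, the bound tends to zero when $\theta\to0$, $\gamma/\theta\to0$ and $\gamma T\to\infty$. The truncation at $c/4$ is harmless for finding stationary points. If $\varepsilon\le c/4$ and $\hat x$ is a uniformly chosen iterate, then $\Pr(\|\nabla f(\hat x)\|>\varepsilon)$ is at most the bound divided by $\varepsilon^2$.

For example, take clipping or normalization with $c=R=4\varepsilon$ and $\theta=1/(16L)$. Let $\gamma/\theta$ be a small $s$-dependent multiple of $(1+\sigma/\varepsilon)^{-s/(s-1)}$. Then $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $3/4$ after

$$T=O_s\Big(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac\sigma\varepsilon\Big)^{s/(s-1)}\Big)$$

iterations. This is the optimal order for stochastic first-order methods [23], [24].

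The next theorem keeps the quantizer fixed and removes it from the leading terms.

***Theorem 2 (The SGD Bound):*** Suppose that Assumptions 1–4 hold and $\gamma\le(1-\mu)c^2/(2^{14}MLR^2)$. Then Algorithm 1 satisfies, for every $T$,

$$\frac1T\sum_{t<T}\mathbf E\min\Big\{\|\nabla f(x_t)\|,\frac c{16}\Big\}^2\le\frac{2\Delta}{\gamma T}+L\gamma\Big(\frac{\sigma^2}M+\nu^2\Big)+K\gamma^2 .$$

For $\nu=0$, the first two terms are the standard bound for uncompressed minibatch SGD [22].

*Proof of Theorem 2:* Put

$$r=\frac c{16},\qquad\theta=\frac{r^2}{16MLR^2},\qquad\Sigma^2=\frac{\sigma^2}M+\nu^2,\qquad A^2=\operatorname{avg}_i\|a_i\|^2 .$$

Then $L\theta\le2^{-12}$. The condition on $\gamma$ gives $\lambda\le1/3$, $\lambda k\le1$ and $L\gamma R\le r$. Define a second function

$$U=f(y-\theta\bar a)+\frac\theta{4r}\operatorname{avg}_i\|a_i\|^3+\theta\,(\|g\|-2r)_+^2 .$$

Here $y-\theta\bar a$ is the virtual iterate. We bound the drift of each of $U$ and $W$ on the region where it is the smaller one.

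**Step 1: Comparison of $U$ and $W$.** We claim:

(i) If $W<U$, then $\|g\|\ge2r$ or $\max_i\|a_i\|\ge r$.

(ii) If $U\le W$, then $\|g\|\le8r$ and $A\le4r$.

Both use the smoothness bound

$$|f(y-\theta\bar a)-f(y)+\theta\langle g,\bar a\rangle|\le\theta A^2/4 .$$

For (i), suppose that $\|g\|<2r$ and all $\|a_i\|<r$. Then $a_i-g\in V$, so

$$U\le f(y)-\theta\langle g,\bar a\rangle+\frac\theta2A^2\le f(y)+\frac\theta2\operatorname{avg}_i\|a_i-g\|^2=W .$$

For (ii), use $\psi(a)\le\frac12\|a\|^2$ and $\operatorname{avg}_i\|a_i\|^3\ge A^3$ to get

$$\frac{U-W}\theta\ge\Big[\frac{A^3}{4r}-\frac{3A^2}4\Big]+\Big[(\|g\|-2r)_+^2-\frac{\|g\|^2}2\Big].$$

The first bracket is at least $-r^2$, and it exceeds $4r^2$ when $A>4r$. The second is at least $-4r^2$, and it exceeds $r^2$ when $\|g\|>8r$. This proves (ii).

**Step 2: Drift of $W$ when $W<U$.** Lemmas 2 and 3 give

$$\frac{\mathbf E_tW^+-W}\gamma\le-\operatorname{avg}_i\big[D_i-\langle w_i,h_i\rangle\big]+\frac{r^2}{16M}+K\gamma Z+K\gamma^2Z^2. \tag{8}$$

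We show that the average in (8) is at least $\min\{\|g\|,r\}^2+r^2/M$.

Suppose first that $\|g\|\ge2r$. Lemma 1 gives $D_i\ge4r^2$, and hence $\langle w_i,h_i\rangle\le r\sqrt{D_i}\le D_i/2$. Every term is then at least $2r^2$.

Suppose next that $\|g\|<2r$. Since $\bar h=0$, we may replace the $i$-th term by $X_i=D_i-\langle w_i+g,h_i\rangle$. If $\|w_i\|\ge8r$, then

$$X_i\ge\|w_i\|^2-r(\|w_i\|+2r)\ge\|g\|^2+r^2 .$$

If $\|w_i\|<8r$, then (6) gives

$$X_i\ge\|a_i'-g\|^2+8r\|a_i'\|-r\|a_i'\|\ge\|g\|^2+3r\|a_i'\| .$$

Thus every $X_i$ is at least $\|g\|^2$. By (i), some worker has $\|a_i'\|\ge r-2r\lambda\ge r/3$, and for that worker $X_i\ge\|g\|^2+r^2$. This proves the bound on the average.

Young's inequality bounds $K\gamma Z$ by $r^2/(2M)+K\gamma^2Z^2$. Therefore

$$\frac{\mathbf E_tW^+-W}\gamma\le-\min\{\|g\|,r\}^2+K\gamma^2Z^3. \tag{9}$$

**Step 3: Drift of $U$ when $U\le W$.** We treat the three terms of $U$ in turn, using (ii).

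By (2), the point $\tilde y=y-\theta\bar a$ satisfies

$$\tilde y^+=\tilde y-\gamma\big(g+\delta+\bar\xi+u-\bar v\big).$$

The vector $\bar\xi+u-\bar v$ is centered and has second moment at most $\Sigma^2$. Also $\|\nabla f(\tilde y)-g\|\le L\theta A$. We use smoothness, $L\gamma\le1/16$, and the inequality $\|g\|x\le\|g\|^2/16+4x^2$ to obtain

$$\begin{aligned}
\frac{\mathbf E_tf(\tilde y^+)-f(\tilde y)}\gamma&\le-\langle\nabla f(\tilde y),g+\delta\rangle+\frac{L\gamma}2\big(\|g+\delta\|^2+\Sigma^2\big)\\
&\le-\frac{13}{16}\|g\|^2+5(L\theta A)^2+5\gamma^2Z^2+\frac{L\gamma\Sigma^2}2.
\end{aligned}\tag{10}$$

For the cubic term, Taylor's formula gives

$$\|a+N\|^3\le\|a\|^3+3\|a\|\langle a,N\rangle+3(\|a\|+\|N\|)\|N\|^2 .$$

We apply this with $N=\lambda(g+h_i+\delta+\xi_i-v_i)$. Since $\|g\|\le8r$, inequality (7) implies $\langle a_i,q_i\rangle\ge16r\|a_i\|-K\gamma Z$. Hence

$$\mathbf E_t\langle a_i,N\rangle\le\lambda\big[(-7r+\gamma Z)\|a_i\|+K\gamma Z\big].$$

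Also $\mathbf E_t\|N\|^j\le K\gamma^j(1+\gamma^jZ^j)$ for $j=2,3$. Averaging over $i$ and using $A\le4r$, we get

$$\frac{\theta}{4r\gamma}\operatorname{avg}_i\big(\mathbf E_t\|a_i^+\|^3-\|a_i\|^3\big)\le-\frac{21}4A^2+K\gamma ZA+K\gamma^2Z^3\le-A^2+K\gamma^2Z^3. \tag{11}$$

For the last term, recall that $\|g^+-g\|\le L\gamma R\le r$. If $\|g\|\le r$, this term is zero at both times. Otherwise $\|g^+\|\le9r$, so its increase divided by $\gamma$ is at most

$$14r\theta LR\le r^2/16\le\|g\|^2/16 .$$

Adding this to (10) and (11) gives

$$\frac{\mathbf E_tU^+-U}\gamma\le-\frac34\|g\|^2+\frac{L\gamma\Sigma^2}2+K\gamma^2Z^3. \tag{12}$$

**Step 4: Summation.** Let $H=\min\{U,W\}$. We have $H^+\le U^+$ and $H^+\le W^+$. Thus (9) and (12) show that, in every state,

$$\frac{\mathbf E_tH^+-H}\gamma\le-\frac34\min\{\|g\|,r\}^2+\frac{L\gamma\Sigma^2}2+K\gamma^2Z^3 .$$

Clearly $H_T\ge\inf f$. Since $a_{0,i}=-\lambda kg_0$, we also have $H_0\le W_0\le f(x_0)+2\theta\|g_0\|^2\le\inf f+\frac98\Delta$. Summing over $t$ and applying Lemma 3 yields

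$$\frac1T\sum_{t<T}\mathbf E\min\{\|g_t\|,r\}^2\le\frac{3\Delta}{2\gamma T}+\frac23L\gamma\Sigma^2+K\gamma^2 .$$

Finally, $\|\nabla f(x_t)-g_t\|\le\gamma Z_t$, so

$$\min\{\|\nabla f(x_t)\|,r\}^2\le\tfrac54\min\{\|g_t\|,r\}^2+5\gamma^2Z_t^2 .$$

The theorem follows. ■

## IV. FAULT TOLERANCE AND THE LIMITS OF ERROR FEEDBACK

### A. TOLERANCE OF RANDOM SIGN INVERSIONS

Consider DROPSIGNSGD [1] with learning rate $\eta$, error-learning rate $c_0$, and keep rates $\beta$ at the workers and $\tilde\beta$ at the server. In each iteration, let every uplink be inverted with probability $\alpha<1/2$, independently of the past and of the current computations. The faults of different links may be dependent, as they are in the experiments of [1]. Put $\rho=1-2\alpha$.

*Corollary 1:* Suppose that Assumptions 1 and 3 hold with zero offsets and $\sigma>0$, and that $\tilde\beta>\rho\beta>0$. For every $c_0>0$ and $\mu\in[0,1)$, a suitable $\eta$ proportional to $T^{-1/2}$ gives, as $T\to\infty$,

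$$\frac1T\sum_{t<T}\mathbf E\min\Big\{\|\nabla f(x_t)\|,\frac{(1-\mu)\beta c_0}{16}\Big\}^2\le\sqrt{\frac{8L\Delta}T\Big(\frac{\sigma^2}M+\nu^2\Big)}+O\Big(\frac1T\Big).$$

Here $\nu=0$ if $\alpha=0$, and $\nu^2=c_0^2d/\rho^2$ otherwise.

*Proof:* Multiply the worker buffers of [1] by $1-\mu$ and its server buffers by $(1-\mu)/\rho$. Put $c_1=(1-\mu)c_0$, and let $\mathrm{sign}_\beta$ denote the sign with keep rate $\beta$. We obtain Algorithm 1 with

$$Q=c_1\,\mathrm{sign}_\beta,\qquad\tilde Q=\frac{c_1}\rho\,\mathrm{sign}_{\tilde\beta},\qquad u_t=\frac1\rho\operatorname{avg}_i(\pm v_{t,i}),\qquad\gamma=\frac{\eta\rho}{c_1}.$$

Assumptions 2 and 4 hold with $c=\beta c_1$, $V=[-c,c]^d$, $b=0$, $R=c_1\sqrt d/\rho$ and $\tilde c=(\tilde\beta/\rho-\beta)c_1$. Apply Theorem 2 with $\gamma^2=2\Delta/(LT(\sigma^2/M+\nu^2))$. ■

The noise caused by faults is proportional to $c_0$, and $c_0$ may be as small as we like. Hence the leading term can be brought arbitrarily close to that of fault-free, uncompressed SGD, for any $\alpha<1/2$. The price of a small $c_0$ is a longer transient.

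### B. WHICH QUANTIZERS CONVERGE

Let $d\ge2$. We call a deterministic $Q$ *direction-only* if it is constant along open rays from the origin, $\|Q(p)\|\le R$, and

$$\varphi(p):=\langle Q(p),p\rangle\ge c\|p\|\qquad\text{for some }c>0 .$$

The last condition makes $-Q(\nabla f)$ a descent direction, so one might expect it to suffice. We consider two regular types.

- **Type C:** $Q$ is continuous away from the origin. We call it *conservative* if $Q=\nabla\varphi$ there.
- **Type F:** $Q$ takes finitely many values, and each level set lies in the closure of its interior. We call it *conservative* if $\varphi$ is continuous. In that case $\varphi$ is piecewise linear, and $Q$ is its gradient almost everywhere.

In both conservative cases $\varphi$ is $R$-Lipschitz.

***Theorem 3 (Exact Criterion):*** Let $Q$ be direction-only, of type C or F. Run recursion (1) with exact gradients and $e_0=0$.

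(a) Suppose that $Q$ is conservative. For all $L,\Delta>0$ and $\varepsilon\in(0,c]$ there is $\gamma_0>0$ with the following property. For every $\gamma\le\gamma_0$ and every $f$ satisfying Assumption 1, some $t\le2\Delta/(\gamma\varepsilon^2)$ has $\|\nabla f(x_t)\|\le\varepsilon$.

(b) Suppose that $Q$ is not conservative. There are $L,\Delta,\gamma_0>0$ such that, for every $\gamma\le\gamma_0$, some $f$ satisfying Assumption 1 has $\|\nabla f(x_t)\|\ge R$ for all $t$.

(c) Let $M\ge3$ identical workers use $Q$, and let the server average their messages. An adversary inverts one link whenever $\langle\nabla f(x_t),Q(p_t)\rangle>0$. Then the conclusion of (b) holds even if $Q$ is conservative.

*Proof of Theorem 3:* **Part (a).** Suppose that the claim fails for a sequence of functions and of step sizes $\gamma\to0$. Put $\tau_*=2\Delta/\varepsilon^2$.

Interpolate $f(x_t)-f(x_0)$, $\gamma e_t$ and $\nabla f(x_t)$ linearly in the time $\tau=\gamma t$. Since $\|\nabla f(x_0)\|^2\le2L\Delta$ and $\|x_{t+1}-x_t\|\le\gamma R$, these functions are uniformly bounded and uniformly Lipschitz on $[0,\tau_*]$. Along a subsequence they converge uniformly to limits $F$, $E$ and $g$. We may also assume that the step functions $Q(p_t)$ converge weak-$*$ to a limit $v$. Then $\gamma p_t\to E$ uniformly, and

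$$F'=-\langle g,v\rangle,\qquad E'=g-v\qquad\text{almost everywhere.}$$

Moreover, $F(0)=0$, $E(0)=0$, $F\ge-\Delta$ and $\|g\|\ge\varepsilon$.

We claim that, almost everywhere on $\{E\ne0\}$,

$$\varphi(E)=\langle v,E\rangle\qquad\text{and}\qquad(\varphi\circ E)'=\langle v,E'\rangle. \tag{13}$$

For type C this holds because $v=Q(E)$ there. For type F, pass to a further subsequence along which the indicator of $\{Q(p_t)=q\}$ has a weak-$*$ limit $w_q$, for each codeword $q$. Then $\sum_qw_q=1$ and $v=\sum_qw_qq$. Continuity of $\varphi$ forces $w_q=0$ almost everywhere on the open set where $\varphi(E)\ne\langle q,E\rangle$. On the complement, the Lipschitz function $\varphi(E)-\langle q,E\rangle$ vanishes, so its derivative vanishes almost everywhere. Averaging with the weights $w_q$ proves (13).

Almost everywhere on $\{E\ne0\}$, (13) gives $\|v\|\ge c$ and

$$(F+\varphi\circ E)'=-\|v\|^2\le-\varepsilon^2 .$$

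Almost everywhere on $\{E=0\}$ we have $E'=0$ and $(\varphi\circ E)'=0$. There $v=g$, and the same derivative equals $-\|g\|^2\le-\varepsilon^2$. Since $\varphi\ge0$, we obtain $F(\tau_*)\le-2\Delta$, a contradiction.

**Parts (b) and (c).** For a unit vector $n$, let $\mathcal C_n$ be the open cone of all $p\ne0$ with $\big\|p/\|p\|-n\big\|<c/(4R)$. For $\rho\in(0,1]$, let $\chi(z)=\min\{z,\rho z\}$. For a closed, piecewise smooth curve $P$, define

$$\omega_\eta(\tau)=\sup_{\|p-P(\tau)\|<\eta}\langle Q(p),P'(\tau)\rangle,\qquad I_\rho(P)=\lim_{\eta\downarrow0}\oint\chi(\omega_\eta(\tau))\,d\tau. \tag{14}$$

By Lemma 5 below, it suffices to find a closed polygon in some $\mathcal C_n$ with $I_\rho<0$. We take $\rho=1$ for (b) and $\rho=1-2/M$ for (c).

*Part (b), type C.* Here $I_1$ is the circulation of $Q$. Suppose that it vanishes on all polygons in $\mathcal C_n$, so that $Q=\nabla\Phi$ on this cone. For $\vartheta>0$, the function $\Phi(\vartheta p)-\vartheta\Phi(p)$ has zero gradient in $p$, and so does not depend on $p$. Differentiating at $\vartheta=1$ shows that $\varphi-\Phi$ is constant. If this held for every $n$, then $Q$ would be conservative. Hence some polygon has nonzero circulation, and we orient it to make the circulation negative.

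*Part (b), type F.* The function $\varphi$ is discontinuous at some unit vector $n$. Hence there are codewords $q,q'$ with $\langle q-q',n\rangle>0$ whose level sets both have $n$ in their closure. Choose interior points $p,p'$ of these two level sets close to $n$. The polygon $p'\to2p'\to2p\to p\to p'$ has

$$I_1\le\langle q',p'\rangle-\langle q,p\rangle+3R\|p-p'\|<0 .$$

*Part (c).* Let $n$ be a unit vector at which $Q$ is continuous. The polygon $n\to2n\to n$ has $I_\rho=(\rho-1)\varphi(n)<0$. ■

The criterion separates quantizers that look alike. Let $B=\mathrm{diag}(1,1+\eta)$ with any $\eta>0$. The map $Bp/\sqrt{\langle p,Bp\rangle}$ is extremal, so Theorems 1 and 2 apply to it. The map $Bp/\|Bp\|$ has nonzero curl, so it fails by Theorem 3. Likewise $\mathrm{sign}(p_1,p_2)$ succeeds, whereas $\mathrm{sign}(p_1+\eta p_2,\,p_2+\eta p_1)$ fails for every $\eta\in(0,1/2)$, because its $\varphi$ jumps across the line $p_1=-\eta p_2$. Here we take $\mathrm{sign}(0)=1$.

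## V. CONCLUSION

Error feedback does not need the quantizer to approximate its input. Every extremal quantizer, at every fixed scale, attains the leading terms of the SGD bound. Among regular direction-only quantizers, the gradient fields are exactly those that converge. This justifies the fixed error-learning rate of [1] and explains its tolerance of random faults.

Some limitations remain. Theorem 2 uses a third moment, and its constant $K$ is not optimized. For conservative quantizers that are not extremal, we prove convergence only with exact gradients. Theorem 3(c) shows that the recursion with an averaging server must be modified before it can withstand adversarially timed faults.

## AUXILIARY LEMMAS

The first lemma is a known extension theorem and is quoted without proof.

*Lemma 4 (Azagra, Le Gruyer and Mudarra [21]):* Suppose that a family of triples $(x_t,f_t,g_t)$ satisfies, for all $j,t$,

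$$f_t\le f_j+\tfrac12\langle g_j+g_t,x_t-x_j\rangle+\tfrac L4\|x_t-x_j\|^2-\tfrac1{4L}\|g_t-g_j\|^2 .$$

Let $\Psi(x)=\inf_t\{f_t+\langle g_t,x-x_t\rangle+\frac L2\|x-x_t\|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then

$$f=\operatorname{conv}\big(\Psi+\tfrac L2\|\cdot\|^2\big)-\tfrac L2\|\cdot\|^2$$

has an $L$-Lipschitz gradient, with $f(x_t)=f_t$ and $\nabla f(x_t)=g_t$.

Since $\inf\Psi+\frac L2\|\cdot\|^2$ is a convex minorant of $\Psi+\frac L2\|\cdot\|^2$, this formula also gives

$$\inf f\ge\inf_t\big\{f_t-\|g_t\|^2/(2L)\big\}. \tag{15}$$

*Lemma 5 (A Loop Prevents Convergence):* Let $Q$ be direction-only, and suppose that a closed polygon in $\mathcal C_n$ has $I_\rho<0$. Modify recursion (1) by multiplying the step of $x_t$ by $\rho$ whenever $\langle\nabla f(x_t),Q(p_t)\rangle>0$. Then the conclusion of Theorem 3(b) holds.

*Proof:* We prescribe gradients that drive the memory around the loop forever, and then interpolate them.

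**The curve.** The quantity $I_\rho$ does not depend on the parametrization, and an arc of length $l$ contributes at most $Rl$ in absolute value. Since $d\ge2$, we may round the corners by short arcs. This gives a 1-periodic $C^2$ curve $P$ in $\mathcal C_n$ with $P'\ne0$ and $I_\rho(P)<0$. Fix $\eta>0$ for which the integral in (14) is negative.

Now alter $P$ on $[0,1]$ so that $P(\tau)=\tau n$ near zero. We keep it of class $C^2$, with $P'\neq0$, and inside $\mathcal C_n$ for $\tau>0$. There is then $\kappa>0$ such that

$$\|P(\tau)\|\ge\kappa\min\{1,\tau\},\qquad\|P'(\tau)\|\ge\kappa\qquad(\tau\ge0).$$

**The trajectory.** Below we choose a large $\Gamma$ first, and then a small $\gamma_0\le1$. Starting from $x_0=e_0=\ell_0=0$, define

$$g_t=\Gamma\,\frac{P(\gamma t+\gamma)-P(\gamma t)}\gamma+\ell_t,\qquad p_t=e_t+g_t,\qquad v_t=Q(p_t),$$

$$e_{t+1}=p_t-v_t,\qquad\ell_{t+1}=(1-\gamma)\ell_t+\gamma v_t,\qquad x_{t+1}=x_t-\gamma\rho_tv_t .$$

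Here $\rho_t=\rho$ if $\langle g_t,v_t\rangle>0$, and $\rho_t=1$ otherwise. Induction gives

$$\|\ell_t\|\le R\min\{1,\gamma t\},\qquad\gamma e_t=\Gamma P(\gamma t)-\ell_t,\qquad\gamma p_t=\Gamma P(\gamma t+\gamma)-(1-\gamma)\ell_t .$$

For large $\Gamma$, the unit vector $p_t/\|p_t\|$ is therefore within $c/(2R)$ of $n$. This implies $\langle v_t,n\rangle\ge c/2$, and hence

$$\|x_t-x_j\|\ge\tfrac12\rho c\,\gamma|t-j| . \tag{16}$$

For large $\Gamma$, small $\gamma$ and all $\tau\in[\gamma t,\gamma t+\gamma]$, we also have

$$\|\gamma p_t/\Gamma-P(\tau)\|<\eta,\qquad\|g_t-\Gamma P'(\tau)\|\le2R .$$

Consequently $\|g_t\|\ge\Gamma\kappa-2R\ge R$, and the $g_t$ are bounded independently of $t$ and $\gamma$. Furthermore, $\langle g_t,v_t\rangle\le\Gamma\omega_\eta(\tau)+2R^2$.

**The function values.** Put $f_0=0$ and

$$f_{t+1}=f_t+\langle g_t,x_{t+1}-x_t\rangle=f_t-\gamma\chi(\langle g_t,v_t\rangle).$$

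The function $\chi$ is increasing, 1-Lipschitz and positively homogeneous. Therefore

$$f_t\ge-\int_0^{\gamma t}\big(\Gamma\chi(\omega_\eta(\tau))+2R^2\big)\,d\tau .$$

The integrand is bounded. For large $\Gamma$, its integral over each period after the first is negative. Thus $f_t$ is bounded below independently of $t$ and $\gamma$.

**Interpolation.** With $\Lambda=\Gamma\sup\|P''\|+2R$, we have $\|g_t-g_j\|\le\Lambda\gamma|t-j|$. Summing the increments of $f_t$ gives

$$\big|f_t-f_j-\tfrac12\langle g_j+g_t,x_t-x_j\rangle\big|\le\Lambda R\gamma^2(t-j)^2 .$$

By (16), the hypothesis of Lemma 4 holds for some $L$ independent of $\gamma$. By (15), the resulting $f$ satisfies Assumption 1 with $\Delta$ independent of $\gamma$. Since $\nabla f(x_t)=g_t$, the algorithm run on $f$ follows the constructed trajectory. ■

## PROOF OF LEMMA 3

*Proof:* We first bound the server memory. It is zero if $\tilde Q$ is the identity. Otherwise its increment $u_t-\tilde v_t$ has norm at most $2R$. Because $\mathbf E_tu_t\in V$, we have $\mathbf E_t\langle\tilde e_t,u_t\rangle\le S(\tilde e_t)$. Assumption 4 and $\|u_t\|\le R$ give

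$$\mathbf E_t\langle\tilde e_t,\tilde v_t\rangle\ge S(\tilde e_t)+\tilde c\|\tilde e_t\|-K .$$

Expanding the fourth power of the norm, we obtain

$$\mathbf E_t\|\tilde e_{t+1}\|^4\le\|\tilde e_t\|^4-4\tilde c\|\tilde e_t\|^3+K(1+\|\tilde e_t\|^2)\le\|\tilde e_t\|^4-\tilde c\|\tilde e_t\|^3+K .$$

Since $\tilde e_0=0$, summation gives $T^{-1}\sum_{t<T}\mathbf E\|\tilde e_t\|^3\le K$.

Next, the momentum error satisfies

$$z_{t+1,i}=\mu z_{t,i}+\mu\big(\nabla f(x_{t-1})-\nabla f(x_t)\big)+(1-\mu)(h_{t,i}+\xi_{t,i}),\qquad z_{0,i}=-\nabla f(x_0).$$

Minkowski's inequality and $\|x_t-x_{t-1}\|\le\gamma R\le R/L$ give

$$\big(\mathbf E\|z_{t+1,i}\|^3\big)^{1/3}\le\mu\|\nabla f(x_0)\|+\frac{R}{1-\mu}+c+\sigma_3 .$$

Finally, $\|\delta_t\|\le L\gamma(\|\tilde e_t\|+kR)$. By these bounds and Jensen's inequality,

$$Z_t=1+L(\|\tilde e_t\|+kR)+\sum_{i=1}^M\mathbf E_t\|\pi_{t,i}\|$$

has all the required properties. ■
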